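# On the structure of optimal risk allocations without common beliefs

Claude

*Autonomous unpublished manuscript*

**Summary:** If all traders use the same probability measure, every allocation of a risk can be improved for each of them by a comonotone allocation. This fails when beliefs differ or when the shares are subject to random bounds. We determine what takes its place for finitely many traders with arbitrary equivalent beliefs and random submodular limits on the shares of coalitions. Every allocation with integrable losses is dominated, in the increasing concave order under each trader's own belief, by a *cyclically comonotone* allocation. These allocations are exactly the ones produced by a lexicographic form of Borch's rule with three levels. For integrable limits they form a compact set, which is the closure of the set of efficient allocations. For admissible allocations of a bounded risk in the sense of Burgert and Rüschendorf, cyclic comonotonicity is equivalent to efficiency for all equivalent beliefs if and only if the support of the risk is well ordered. The optimal admissible allocation problem for consistent risk measures is solved by a three-level rule, without convexity and without an equilibrium condition.

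## 1 Introduction

The theory of optimal risk sharing rests on two structural results. Borch (1962) described the Pareto optimal exchanges between expected utility maximizers by the proportionality of marginal utilities. Wilson (1968) allowed for different beliefs, and Gerber (1978) added side constraints. The second result needs no utility function. By the comonotone improvement theorem of Landsberger and Meilijson (1994), every allocation is dominated in convex order by one whose shares are nondecreasing functions of the total risk. Conversely, such allocations cannot be improved (see Ludkovski and Rüschendorf (2008) and Carlier, Dana, and Galichon (2012)). This reduction is the basis of the theory for law invariant risk measures in Jouini, Schachermayer, and Touzi (2008) and Filipović and Svindland (2008).

Burgert and Rüschendorf (2006) use comonotone improvement to obtain monotone optimal allocations. They then turn to markets which violate the equilibrium condition of Heath and Ku (2004). For these markets they introduce *admissible* allocations, in which every share has the sign of the total risk, and derive a dual formula for the optimal value. The two parts of their paper concern different markets. If all $\varrho_i$ are convex and law invariant under one nonatomic $P$, then $\varrho_i(Z)\ge\varrho_i(0)-EZ$, and the equilibrium condition holds automatically. Such traders can be out of equilibrium only if their beliefs differ, and then comonotone improvement fails. This leaves open what optimal allocations look like in the markets for which admissibility was designed.

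Partial answers are known. Acciaio and Svindland (2009) consider two traders and a finite $\sigma$-algebra. Liebrich (2024) assumes that the likelihood ratios take finitely many values and applies comonotone improvement locally. Embrechts, Liu, Mao, and Wang (2020) solve the problem for value at risk and expected shortfall, and Boonen and Ghossoub (2020) treat two traders without aggregate risk. For common beliefs, Blier-Wong and Lauzier (2026) identify constraints which preserve comonotone improvement, and they show that state dependent bounds can destroy it. We know of no general substitute for the theorem in either situation.

We consider the following formulation. Let $(\Omega,\mathcal A,P)$ be any probability space and $N=\{1,\dots,n\}$, $n\ge2$. Trader $i$ has a belief $P_i\sim P$ with density $p_i=e^{\ell_i}$ and expectation $E_i$. Positive positions are gains. The side constraints on the division of a risk $X$ are given by random sets $C(\omega)\subset\{y\in\mathbb R^n;\ \sum y_i=X(\omega)\}$ of the submodular type specified in Section 2. An *allocation* is a random vector $Y$ with $Y\in C$ a.s. and $E_iY_i^-<\infty$ for all $i$.

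Let $\mathcal U$ be the class of nondecreasing concave Lipschitz functions which are bounded above, and write

$$Z'\succeq_i Z\quad\text{if}\quad E_iu(Z')\ge E_iu(Z)\ \text{ for all }u\in\mathcal U. \tag{1.1}$$

On $L^1(P_i)$ this is the increasing concave order. An allocation $Y'$ *dominates* $Y$ if $Y_i'\succeq_iY_i$ for all $i$. We call $Y$ *efficient* if every dominating allocation equals $Y$ a.s. This is the same as excluding strict improvements, since the mean of $Y$ and a different dominating allocation is a strict improvement.

The main result is an improvement theorem for this setting with an explicit class of improved allocations. Give the unit of money at height $r$ in the position of trader $i$ the index

$$\big(a_i(r),\ b_i(r)-\ell_i(\omega),\ c_i(r)\big), \tag{1.2}$$

and hand out the total in lexicographically increasing order of the indices, as far as the constraints permit. We call this a *priority rule*. The middle coordinate alone is Borch's rule with marginal utilities $e^{-b_i}$. The first coordinate alone, without constraints, is a comonotone rule. We prove that every allocation is dominated by a priority allocation, and we characterize the priority allocations by inequalities for likelihood ratios along cycles of states. For integrable limits they form a compact set, and no smaller closed set has the improvement property.

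In contrast to the classical case, a priority allocation can be inefficient. For admissible allocations of a bounded risk we locate the obstruction. Any improvement has to accumulate from above at a level of $X$ across which all shares are ordered. This yields the exact class of risks for which efficiency and the cycle condition coincide under all beliefs. For other risks we describe the closure of the efficient set and give a sufficient condition for efficiency, but not an exact test.

Several ingredients come from earlier work. On finite spaces, linear programming duality links efficiency to expected utility (Peleg and Yaari (1975), Zilcha and Chew (1990)), and products along cycles occur in revealed preference tests (Kubler, Selden, and Wei (2014)). Potentials are constructed from cycle conditions in Rockafellar (1966) and Rüschendorf (1996), and on connectivity classes in Beiglböck, Goldstern, Maresch, and Schachermayer (2009). Rules with a single real index are familiar from rationing (Young (1987)). The variational choice of an efficient improvement follows Carlier, Dana, and Galichon (2012), who for risk vectors and common beliefs work with the closure of the Borch allocations. The new point here is that, on a general probability space, three levels describe all limits of Borch's rule, whatever the beliefs and the limits are.

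Section 2 contains the deterministic tools. In Section 3 we prove the improvement theorem and the characterization. Section 4 deals with admissible allocations and with the optimal total risk.

## 2 Side constraints, difference inequalities, and priority rules

For $y\in\mathbb R^n$ and $S\subset N$ put $y(S)=\sum_{i\in S}y_i$, and let $e_i$ be the unit vectors. A *base polyhedron* is a nonempty set

$$C=\{y\in\mathbb R^n;\ y(N)=g(N),\ y(S)\le g(S)\text{ for all }S\subset N\}, \tag{2.1}$$

where $g:2^N\to\mathbb R\cup\{\infty\}$ satisfies $g(\emptyset)=0$, $g(N)<\infty$ and

$$g(S\cup T)+g(S\cap T)\le g(S)+g(T).$$

If $g$ is finite, then $C$ is compact and is called a *base polytope* (see Fujishige (2005)).

We assume throughout that $C(\omega)$ is the base polyhedron of $g(S)=G_S(\omega)$, where the *limits* $G_S$ are random variables and $G_N=X$. The limits are *integrable* if they are finite and belong to $L^1(P_i)$ for all $i$. The following choices, for $\emptyset\ne S\ne N$, cover the usual constraints.

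* No constraints: $G_S=\infty$.
* Admissible allocations: $G_S=X^+$.
* Feasible random bounds $A_i\le Y_i\le B_i$: $G_S=\min\{B(S),\,X-A(N\setminus S)\}$.
* Initial positions $Z_i$ and random caps $K_{ji}\ge0$ on payments from $j$ to $i$: $G_S=Z(S)+\sum_{j\notin S,\,i\in S}K_{ji}$.

For $i\ne j$ we say that $i$ *can pay* $j$ at $y\in C$ if $y+\varepsilon(e_j-e_i)\in C$ for some $\varepsilon>0$. Call $S$ *tight* if $y(S)=g(S)$. Then $i$ can pay $j$ if and only if every tight set containing $j$ contains $i$. In particular, this property persists at all points of $C$ near $y$. We need the well known exchange property in a quantitative form.

**Lemma 2.1 (Exchange property)** *Let $y,y'$ be points of a base polyhedron with $y_i>y_i'$. Then there is $j\neq i$ with $y_j'-y_j\ge(y_i-y_i')/(n-1)$ such that $i$ can pay $j$ at $y$ and $j$ can pay $i$ at $y'$.*

**Proof:** By submodularity, unions and intersections of tight sets are tight. Let $T$ be the largest set tight for $y$ with $i\notin T$, and $T'$ the smallest set tight for $y'$ with $i\in T'$. Then

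$$y(T'\setminus T)\le g(T\cup T')-g(T)\le g(T')-g(T\cap T')\le y'(T'\setminus T).$$

Since $i\in T'\setminus T$, some other $j\in T'\setminus T$ satisfies the stated inequality. As $j\notin T$, trader $i$ can pay $j$ at $y$. As $j\in T'$, trader $j$ can pay $i$ at $y'$. □

We order $\mathbb R^3$ lexicographically and write $\langle\lambda\rangle=(0,\lambda,0)$. A countable system of strict difference inequalities may have no real solution although every finite subsystem has one. The next lemma shows that it then has a solution in $\mathbb R^3$.

**Lemma 2.2 (Potentials with three levels)** *Consider a directed graph with countably many vertices and an arbitrary family of arcs, each having a real length. Suppose that every cycle has strictly positive length. Then there are vectors $\theta_\sigma\in\mathbb R^3$ such that*

$$\theta_\sigma-\theta_\tau<\langle\lambda\rangle\quad\text{for every arc from }\sigma\text{ to }\tau\text{ of length }\lambda. \tag{2.2}$$

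**Proof:** Give the vertices summable positive weights. Let $a_\sigma$ be the total weight of the vertices from which $\sigma$ can be reached, $\sigma$ included. For an arc from $\sigma$ to $\tau$ we have $a_\sigma\le a_\tau$. Equality holds exactly when $\sigma$ and $\tau$ belong to the same class of mutually reachable vertices.

Fix a root in each class. Let $b_\sigma$ be the infimum of the lengths of paths from $\sigma$ to the root of its class. It is finite, because a fixed path from the root to $\sigma$ completes each such path to a cycle. For an arc of length $\lambda$ within a class we have $b_\sigma-b_\tau\le\lambda$. Call the arc *critical* if equality holds.

A cycle of critical arcs would have length zero, so there is none. Let $c_\sigma$ be the total weight of the vertices from which $\sigma$ can be reached along critical arcs, again including $\sigma$. Then $c_\sigma<c_\tau$ for each critical arc. Hence $\theta_\sigma=(a_\sigma,b_\sigma,c_\sigma)$ satisfies (2.2). □

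**Definition 2.3 (Priority rule)** *A priority rule $\theta$ consists of strictly increasing maps $\theta_i=(a_i,b_i,c_i):\mathbb Q\to\mathbb R^3$, $i\in N$. Given $\ell\in\mathbb R^n$, a point $y\in C$ is balanced if, whenever $i$ can pay $j$ at $y$,*

$$\theta_i(r)-\theta_j(s)<\langle\ell_i-\ell_j\rangle\quad\text{for all rational }r<y_i,\ s>y_j. \tag{2.3}$$

*A Borch rule is a rule $\theta_i=\langle\beta_i\rangle$ with bounded, strictly increasing functions $\beta_i:\mathbb R\to\mathbb R$.*

Thus no feasible payment moves a unit of money to a place with a smaller index (1.2). Since $\theta_i$ is strictly increasing, it suffices to verify (2.3) with $\le$ in place of $<$.

**Proposition 2.4** *a) For given $\theta$ and $\ell$, a base polyhedron $C$ has at most one balanced point. More generally, let $y,y'\in C\cap[-M,M]^n$ be balanced for the same $\ell$ and for two rules which agree on $\varepsilon\mathbb Z\cap[-M,M]$, where $\varepsilon>0$ is rational. Then $\max_i|y_i-y_i'|\le(n-1)\varepsilon$.*

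*b) For a Borch rule and a base polytope $C$, the maximizer of $\sum_ie^{\ell_i}u_i(y_i)$ on $C$ is balanced, where $u_i(t)=\int_0^te^{-\beta_i(r)}dr$.*

*c) For every rule $\theta$, every base polytope $C$ has a balanced point $y^\theta(C,\ell)$. There are Borch rules $\theta^k$ with $y^{\theta^k}(C,\ell)\to y^\theta(C,\ell)$ for all base polytopes $C$ and all $\ell$.*

*d) For every sequence of rules there are a subsequence $(\theta^k)$ and a rule $\theta$ with $y^{\theta^k}(C,\ell)\to y^\theta(C,\ell)$ for all base polytopes $C$ and all $\ell$.*

**Proof:** a) Suppose that $y_i-y_i'>(n-1)\varepsilon$, and take $j$ from Lemma 2.1. There are grid points $r\in(y_i',y_i)$ and $s\in(y_j,y_j')$. Balance of $y$ gives $\theta_i(r)-\theta_j(s)<\langle\ell_i-\ell_j\rangle$, and balance of $y'$ gives the opposite strict inequality. This proves the estimate. Uniqueness follows as $\varepsilon\to0$.

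b) If $i$ can pay $j$ at the maximizer $y$, the one-sided derivative in the direction $e_j-e_i$ is nonpositive. This means $\beta_i(y_i-)-\beta_j(y_j+)\le\ell_i-\ell_j$, which implies (2.3).

c) Let finite sets $Q_k$ increase to $\mathbb Q$. Choose $m_k\ge k$ so large that each $m_ka_i+b_i+c_i/m_k$ is strictly increasing on $Q_k$. Extend it from $Q_k$ to a bounded, strictly increasing function $\beta_i^k$ on $\mathbb R$. For rational $r,s$ and real $\lambda$,

$$\theta_i(r)-\theta_j(s)>\langle\lambda\rangle\quad\Rightarrow\quad\beta_i^k(r)-\beta_j^k(s)>\lambda\ \text{ for all large }k. \tag{2.4}$$

Let $y$ be a cluster point of the balanced points $y^k$ of these Borch rules. Suppose that $i$ can pay $j$ at $y$, and that $r<y_i$, $s>y_j$. The same then holds at $y^k$ for infinitely many $k$. For these $k$ we have $\beta_i^k(r)-\beta_j^k(s)<\ell_i-\ell_j$. By (2.4), $y$ is balanced for $\theta$. By a) and compactness, $y^k\to y$.

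d) For $\sigma=(i,r)\in N\times\mathbb Q$ write $\theta^k_\sigma=\theta_i^k(r)$. The indicator function of $\{\lambda;\ \theta_\sigma^k-\theta_\tau^k<\langle\lambda\rangle\}$ is nondecreasing. By Helly's selection theorem and diagonalization, we may assume that these indicators converge at every $\lambda\in\mathbb R$, for all $\sigma,\tau$.

Draw an arc of length $\lambda$ from $\sigma$ to $\tau$ whenever the limit is one. Summing the inequalities along a cycle, for a large $k$, shows that its length is positive. Lemma 2.2 yields vectors $\theta_\sigma$. They form a priority rule, since for $r<s$ there is an arc of length zero from $(i,r)$ to $(i,s)$.

Let $y$ be a cluster point of $y^{\theta^k}(C,\ell)$. As in c), each inequality (2.3) required at $y$ holds for infinitely many $\theta^k$. It therefore corresponds to an arc and holds for $\theta$. Thus $y=y^\theta(C,\ell)$. □

For finite $g$ the map $(g,\ell)\mapsto y^\theta(C,\ell)$ has a Borel graph and hence is Borel measurable. So for integrable limits every rule defines an allocation $Y^\theta(\omega)=y^\theta(C(\omega),\ell(\omega))$.

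## 3 Improvement of allocations with heterogeneous beliefs

An allocation $Y$ is a *priority allocation* if there is one rule $\theta$ such that, for almost all $\omega$, the point $Y(\omega)\in C(\omega)$ is balanced for $\theta$ and $\ell(\omega)$. It is a *Borch allocation* if $\theta$ can be taken to be a Borch rule.

**Definition 3.1 (Cyclic comonotonicity)** *A payment cycle for $Y$ consists of states $\omega_1,\dots,\omega_k$ and traders $i_1,\dots,i_k$, $k\ge2$, such that for all $m$ (mod $k$)*

$$i_m\text{ can pay }i_{m+1}\text{ at }Y(\omega_m)\quad\text{and}\quad Y_{i_m}(\omega_{m-1})<Y_{i_m}(\omega_m).$$

*The allocation $Y$ is cyclically comonotone if there is a set $\Omega_0\subset\{Y\in C\}$ of probability one such that every payment cycle in $\Omega_0$ satisfies*

$$\prod_{m=1}^k\frac{p_{i_m}(\omega_m)}{p_{i_{m+1}}(\omega_m)}>1. \tag{3.1}$$

In a payment cycle each trader receives money in a poorer state and pays in a richer one. Condition (3.1) says that the amounts cannot be chosen so that every such trade is fair under the belief of the trader who makes it.

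**Theorem 3.2 (Improvement theorem)** *Let the beliefs be equivalent and let the constraints be given by submodular limits, possibly infinite.*

*a) Every allocation is dominated by an efficient allocation, which is bounded if the given one is.*

*b) Every efficient allocation is cyclically comonotone.*

*c) An allocation is cyclically comonotone if and only if it is a priority allocation.*

**Proof:** a) Let $\mathcal D$ be the convex set of allocations dominating $Y$. The function $u_0(t)=t-\sqrt{1+t^2}$ belongs to $\mathcal U$ and is strictly concave. We maximize $W(Z)=\sum_iE_iu_0(Z_i)$ on $\mathcal D$.

For $Z\in\mathcal D$ we have $E_jZ_j^-\le E_jY_j^-$ and $|Z_i|\le|X|+\sum_jZ_j^-$. So $\mathcal D$ is bounded in $L^1(Q)$, where $dQ=(1+|X|)^{-1}\min_ip_i\,dP$. By the theorem of Komlós (1967), a maximizing sequence has a subsequence whose Cesàro means converge a.s. to a finite limit $Y^*$. These means lie in $\mathcal D$ and are again maximizing. The sets $C(\omega)$ are closed and the functions in $\mathcal U$ are bounded above. Hence Fatou's lemma shows that $Y^*\in\mathcal D$ and that $Y^*$ maximizes $W$.

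If a different allocation dominated $Y^*$, its mean with $Y^*$ would lie in $\mathcal D$ and have a larger value of $W$. So $Y^*$ is efficient. The test functions $\min(\cdot,t)$ show that $Y_i^*\ge\operatorname{ess\,inf}Y_i$. Together with $\sum Y_i^*=X$ this gives the assertion on boundedness.

b) Let $Y$ be efficient. For $i\ne j$ and rational $r,s$ put

$$H(i,j,r,s)=\{Y\in C,\ Y_i>r,\ Y_j<s,\ i\text{ can pay }j\text{ at }Y\}.$$

For each such event $H$, almost every $\omega\in H$ satisfies

$$P\big(H\cap\{p_i/p_j\le p_i(\omega)/p_j(\omega)\}\big)>0. \tag{3.2}$$

Indeed, the exceptional states lie in a countable union of null sets of the form $H\cap\{p_i/p_j\le t\}$. Remove all these null sets from $\{Y\in C\}$ and call the remainder $\Omega_0$.

Suppose that a payment cycle in $\Omega_0$ violates (3.1). Denote the factors in (3.1) by $q_m$, so that $\prod q_m\le1$. Choose rationals $r_m$ with $Y_{i_m}(\omega_{m-1})<r_m<Y_{i_m}(\omega_m)$. Then $\omega_m\in H(i_m,i_{m+1},r_m,r_{m+1})$. By (3.2) there are $\delta>0$ and events $F_m$ of positive probability on which

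$$Y_{i_m}>r_m+\delta,\quad Y_{i_{m+1}}<r_{m+1}-\delta,\quad p_{i_m}\le q_mp_{i_{m+1}},\quad Y+\delta(e_{i_{m+1}}-e_{i_m})\in C.$$

Choose $\varepsilon_m>0$ with $\sum\varepsilon_m\le\delta$ such that $\gamma_m=\varepsilon_mP_{i_m}(F_m)$ satisfies $\gamma_{m+1}=\gamma_m/q_m$ for $1\le m<k$. Since $\prod q_m\le1$, we also have $\gamma_1\le\gamma_k/q_k$. Thus for all $m$

$$\varepsilon_{m-1}P_{i_m}(F_{m-1})\ge\gamma_{m-1}/q_{m-1}\ge\varepsilon_mP_{i_m}(F_m). \tag{3.3}$$

By convexity of $C$, the vector $Y'=Y+\sum_m\varepsilon_m1_{F_m}(e_{i_{m+1}}-e_{i_m})$ is an allocation, even if the $F_m$ overlap. It satisfies $Y'_{i_m}<r_m$ on $F_{m-1}$ and $Y'_{i_m}>r_m$ on $F_m$. For $u\in\mathcal U$ with right derivative $u'$, concavity and (3.3) give

$$\begin{aligned}E_i\big[u(Y_i')-u(Y_i)\big]&\ge E_i\big[u'(Y_i')(Y_i'-Y_i)\big]\\&\ge\sum_{m:\,i_m=i}u'(r_m)\big(\varepsilon_{m-1}P_i(F_{m-1})-\varepsilon_mP_i(F_m)\big)\ge0.\end{aligned}$$

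For $u=u_0$ and $i=i_1$ the second inequality is strict. So $Y'$ dominates $Y$ and differs from it, a contradiction.

c) Let $Y$ be balanced for $\theta$ on a set $\Omega_0$ of probability one. For a payment cycle in $\Omega_0$ choose $r_m$ as in b). Then

$$\theta_{i_m}(r_m)-\theta_{i_{m+1}}(r_{m+1})<\big\langle\ell_{i_m}(\omega_m)-\ell_{i_{m+1}}(\omega_m)\big\rangle.$$

Summation over $m$ gives (3.1).

Conversely, let $Y$ be cyclically comonotone on $\Omega_0$. On the vertex set $N\times\mathbb Q$ draw two kinds of arcs:

1) an arc of length zero from $(i,r)$ to $(i,s)$ whenever $r<s$;
2) an arc of length $\ell_i(\omega)-\ell_j(\omega)$ from $(i,r)$ to $(j,s)$ for every $\omega\in\Omega_0\cap H(i,j,r,s)$.

Every cycle contains at least two arcs of the second kind. List these in order, the $m$-th leading from $(i_m,r_m)$ to $(i_{m+1},s_{m+1})$ and belonging to the state $\omega_m$. They are joined by arcs of the first kind, so

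$$Y_{i_m}(\omega_{m-1})<s_m\le r_m<Y_{i_m}(\omega_m).$$

We thus have a payment cycle, and by (3.1) the length is positive. Apply Lemma 2.2. The arcs of the first kind make $\theta$ a priority rule, and those of the second kind give (2.3) on $\Omega_0$. □

For integrable limits, no smaller closed class of allocations will do.

**Theorem 3.3 (Characterization)** *Let the beliefs be equivalent and the submodular limits integrable. For an allocation $Y$ the following conditions are equivalent.*

1) *$Y$ is cyclically comonotone.*
2) *$Y=Y^\theta$ a.s. for a priority rule $\theta$.*
3) *$Y$ is an a.s. limit of Borch allocations.*
4) *$Y$ is a limit in probability of efficient allocations.*

*The set $\mathcal K$ of these allocations is compact in $\prod_iL^1(P_i)$. It is the smallest closed set of allocations which contains, for every allocation, a dominating one.*

**Proof:** Conditions 1) and 2) are equivalent by Theorem 3.2 c) and Proposition 2.4 a). By Proposition 2.4 d) and dominated convergence, the set of all $Y^\theta$ is compact.

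Proposition 2.4 c) gives 2) ⇒ 3). By Proposition 2.4 b), a Borch allocation is the a.s. unique maximizer of $\sum_iE_iu_i(Y_i)$ for certain increasing, strictly concave Lipschitz functions $u_i$. It is therefore efficient, which gives 3) ⇒ 4). Efficient allocations satisfy 2) by Theorem 3.2, so compactness gives 4) ⇒ 2).

By Theorem 3.2, $\mathcal K$ contains a dominating allocation for every allocation. Any set with this property contains all efficient allocations. If it is closed, it contains $\mathcal K$ by 4). □

For common beliefs no closure is needed. The following corollary covers state dependent bounds, under which comonotone improvement can fail.

**Corollary 3.4** *Let $P_1=\dots=P_n$ and let the submodular limits be integrable. Then the efficient, the cyclically comonotone and the Borch allocations coincide.*

**Proof:** Now (2.3) depends only on the order of the vectors $\theta_i(r)$. Give the points of $N\times\mathbb Q$ summable positive weights, and let $\beta_i(r)$ be the total weight of $\{(j,s);\ \theta_j(s)\le\theta_i(r)\}$. Monotone extensions of the $\beta_i$ to $\mathbb R$ form a Borch rule with the same balanced points. So every priority allocation is a Borch allocation and hence efficient. The rest is Theorem 3.2. □

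**Remark 3.5** a) Without constraints, cycles of length two show that a cyclically comonotone allocation is comonotone on every event on which all ratios $p_i/p_j$ are constant. For common beliefs and integrable shares, dominance also preserves all means. Thus Theorem 3.2 contains the classical comonotone improvement theorem in convex order.

b) With different beliefs, no bound on the length of the cycles is possible, even for two unconstrained traders. Let $U$ be standard normal and let $\Delta$ be independent of $U$ and uniform on $\{0,1,\sqrt2\}$. Put $Y=(U+\Delta,U)$ and $p_2=1$, and let $p_1$ be proportional to $\exp(\Delta+\eta1_{\{\Delta=\sqrt2\}})$, $\eta>0$.

In a payment cycle the payers alternate. Write the sum of the values of $\Delta$ where trader 1 pays, minus the sum where trader 2 pays, as $m+m'\sqrt2$. Since the values of $U$ are dense, a cycle with prescribed values of $\Delta$ exists in a set of probability one exactly when $m+m'\sqrt2>0$. The logarithm of the product (3.1) is $m+m'\sqrt2+m'\eta$. Given $K$, this is positive for all cycles of length at most $K$ if $\eta$ is small. But there are integers with $0<m+m'\sqrt2<1\le-m'\eta$, so $Y$ is not cyclically comonotone.

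## 4 Admissible allocations and optimal total risk

Let $|X|\le M$. Up to Theorem 4.5 all allocations are admissible, so that $C=C(X)$ with

$$C(x)=\{y;\ y(N)=x,\ \min(x,0)\le y_i\le\max(x,0)\text{ for all }i\}.$$

For a rule $\theta$ put $f(x,\ell)=y^\theta(C(x),\ell)$, so that $Y^\theta=f(X,\ell)$.

We first normalize the rule. Replace $c_i$ by $\arctan c_i$. Replace $a_i(r)$ by $\arctan a_i(r)+2\operatorname{sgn}r$ for $r\ne0$, and put $a_i(0)=0$. The result is a priority rule in which $a_i(r)$ has the sign of $r$. The comparisons (2.3) are unchanged for $rs>0$.

Let $y\in C(x)$ be balanced for the original rule, and let $i\ne j$, $r<y_i$, $s>y_j$. Then either $rs>0$ and $i$ can pay $j$, or $\operatorname{sgn}r<\operatorname{sgn}s$. Hence the normalization does not change $f$, and $y=f(x,\ell)$ now satisfies

$$\theta_i(r)-\theta_j(s)<\langle\ell_i-\ell_j\rangle\quad\text{for all }i,j\text{ and all rational }r<y_i,\ s>y_j. \tag{4.1}$$

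Admissibility thus amounts to a jump of the first level at zero. In general the first level divides the total risk into layers, and Borch's condition holds within each layer.

**Proposition 4.1 (Monotonicity and layer form)** *a) The share $f_i(x,\ell)$ is nondecreasing and 1-Lipschitz in $x$. It is nondecreasing in $\ell_i$ and nonincreasing in $\ell_j$, $j\ne i$.*

*b) There are at most countably many disjoint intervals $(v(N),w(N))$ with $v\le w$ in $\mathbb R^n$, called layers, such that the following holds for $|x|\le M$. If $x$ lies in no layer, then $f(x,\ell)$ does not depend on $\ell$. For each layer, $f(x,\ell)\ge w$ if $x\ge w(N)$. If $x$ lies in the layer, then $y=f(x,\ell)$ satisfies $v\le y\le w$ and*

$$e^{\ell_i}\varphi_i(r)\ge e^{\ell_j}\varphi_j(s)\quad\text{for all }i,j\text{ and all }r\in(v_i,y_i),\ s>y_j. \tag{4.2}$$

*Here $\varphi_i$ is a finite nonincreasing function on $(v_i,\infty)$ which depends only on the layer. It is positive on $(v_i,w_i)$ and zero elsewhere. On the rationals of the intervals $(v_i,w_i)$, the $a_i$ have one common value and $\varphi_i=e^{-b_i}$.*

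**Proof:** a) Let $y=f(x,\ell)$ and $y'=f(x',\ell')$. Applying (4.1) to both points gives

$$y_i>y_i',\ y_j<y_j'\quad\Rightarrow\quad\ell_i-\ell_i'>\ell_j-\ell_j'.$$

For $\ell=\ell'$ the two vectors are therefore comparable, which proves the assertions on $x$. For $x=x'$ and $\ell=\ell'+te_k$, $t>0$, only the $k$-th coordinate of $y$ can exceed that of $y'$. This proves the rest.

b) For $\alpha\in\mathbb R$ put $v_i(\alpha)=\sup\{r;\ a_i(r)<\alpha\}$ and $w_i(\alpha)=\inf\{r;\ a_i(r)>\alpha\}$, both truncated to $[-M,M]$. Then $v(\alpha)\le w(\alpha)\le v(\alpha')$ for $\alpha<\alpha'$. The layers are the nonempty intervals $(v(\alpha)(N),w(\alpha)(N))$. They are disjoint, so there are at most countably many.

By (4.1), each $y=f(x,\ell)$ lies in the box $[v(\alpha),w(\alpha)]$ with $\alpha=\sup\{a_i(r);\ i\in N,\ r<y_i\}$. Hence, relative to any of these boxes, $y\le v$ or $v\le y\le w$ or $y\ge w$. This gives the stated bounds. Two different values of $f(x,\cdot)$ are incomparable. They therefore lie in the same box, and $v(N)<x<w(N)$.

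On the rationals of $(v_i,w_i)$ we have $a_i=\alpha$, so $b_i$ is nondecreasing there. Define $\varphi_i$ on $(v_i,w_i)$ as a monotone extension of $e^{-b_i}$. For $s\ge w_j$, (4.2) is trivial. Otherwise it follows from (4.1), applied to rationals in $(r,y_i)$ and $(y_j,s)$. □

We say that $Y$ has a *cut* at $x$ if there is $z\in\mathbb R^n$ with $z(N)=x$ such that a.s. $Y\le z$ or $Y\ge z$. The next theorem shows that an improvement of a priority allocation can start only immediately above a cut.

**Theorem 4.2** *Let $Y$ be a cyclically comonotone admissible allocation of $X\in L^\infty(P)$. Suppose that an admissible allocation $Y'$ dominates $Y$ and that $D=\{Y'\ne Y\}$ has positive probability. Let $x_0$ be the essential infimum of $X$ on $D$. Then $Y$ has a cut at $x_0$, and $P(D\cap\{X=x_0\})=0$.*

**Proof:** Write $Y=f(X,\ell)$ with a normalized rule. The test function $\min(\cdot-z_i,0)$ shows that, for $z\in\mathbb R^n$,

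$$Y\ge z\text{ a.s. on }D\quad\Rightarrow\quad Y'\ge z\text{ a.s. on }D. \tag{4.3}$$

If $x_0$ lies in no layer, then by Proposition 4.1 the vector $z=f(x_0,\cdot)$ gives a cut, and $Y\ge z$ on $D$. By (4.3), both $Y$ and $Y'$ equal $z$ a.s. on $D\cap\{X=x_0\}$, so this set is null.

It remains to exclude that $x_0$ lies in a layer $(v(N),w(N))$. In that case $D_0=D\cap\{X<w(N)\}$ has positive probability. Moreover $Y,Y'\ge v$ on $D$ and $Y\ge w$ on $D\setminus D_0$.

*Step 1: The second level.* Let $I_i^-=(Y_i',Y_i)$ and $I_i^+=(Y_i,Y_i')$ be the possibly empty intervals given up and received by trader $i$. In each state their total lengths agree. Define finite measures on $(v_i,\infty)$ by $\mu_i^\pm(dr)=P_i(r\in I_i^\pm)\,dr$. Dominance, tested with $\min(\cdot,t)$, gives

$$\mu_i^+(-\infty,t]\ge\mu_i^-(-\infty,t]\quad\text{for all }t. \tag{4.4}$$

Hence $\int\varphi_i\,d\mu_i^+\ge\int\varphi_i\,d\mu_i^-$. Put

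$$V^\pm=\sum_ip_i\int_{I_i^\pm}\varphi_i(r)\,dr,\qquad\text{so that}\qquad EV^\pm=\sum_i\int\varphi_i\,d\mu_i^\pm.$$

On $D_0$ we have $V^+\le V^-$ by (4.2), and outside $D_0$ we have $V^+=0$.

We check that $V^+$ is integrable. Let $\delta=(x_0-v(N))/(2n)>0$. In almost every state of $D_0$ some $i$ has $Y_i>v_i+\delta$. By (4.2), $p_j\varphi_j(s)\le\sum_ip_i\varphi_i(v_i+\delta)$ for all $s>Y_j$. Since the shares are bounded, $EV^+<\infty$.

It follows that $V^+=V^-$ a.s. and that

$$\int\varphi_i\,d\mu_i^+=\int\varphi_i\,d\mu_i^-<\infty\quad\text{for all }i. \tag{4.5}$$

By (4.2) and monotonicity of the $\varphi_i$, for almost every $\omega\in D_0$ there is therefore a number $\pi(\omega)>0$ with

$$p_i\varphi_i=\pi\quad\text{on }I_i^+\cup I_i^-,\quad i\in N. \tag{4.6}$$

Outside $D_0$ we have $V^-=V^+=0$, so $\varphi_i$ vanishes on $I_i^+\cup I_i^-$.

*Step 2: The third level.* Let $\mathcal J_i$ be the countable family of nonempty interiors of the level sets $\{\varphi_i=t\}$, $t>0$. On the rationals of $J\in\mathcal J_i$ both $a_i$ and $b_i$ are constant, so $c_i$ is strictly increasing. Extend $c_i$ monotonically to $J$. Put $\psi_i=\varphi_ic_i$ on $\bigcup\mathcal J_i$ and $\psi_i=0$ elsewhere. As $c_i$ is bounded, $\psi_i$ is integrable for $\mu_i^\pm$.

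By (4.4) and (4.5), $\mu_i^+(\varphi_i>t)=\mu_i^-(\varphi_i>t)$ for almost all $t>0$. Taking one-sided limits, this holds for all $t>0$, and also for the sets $\{\varphi_i\ge t\}$. So (4.4) is an equality at both ends of each $J\in\mathcal J_i$. The restrictions of $\mu_i^+$ and $\mu_i^-$ to $J$ thus have equal mass, and the first is stochastically smaller. Consequently

$$\sum_i\int\psi_i\,d(\mu_i^+-\mu_i^-)\le0. \tag{4.7}$$

By Step 1, the left side of (4.7) equals

$$E\Big[\pi1_{D_0}\Big(\sum_j\int_{I_j^+}c_j(s)\,ds-\sum_i\int_{I_i^-}c_i(r)\,dr\Big)\Big].$$

On $D_0$ take rationals $r\in I_i^-$ and $s\in I_j^+$. By (4.6) they lie in $(v_i,w_i)$ and $(v_j,w_j)$, and the two sides of (4.1) agree in their first two coordinates. Hence $c_i(r)<c_j(s)$. By monotonicity this extends to real $r,s$. Since the total lengths agree, the expectation is strictly positive. This contradicts (4.7). □

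In the situation of Theorem 4.2, $x_0$ is the limit of a strictly decreasing sequence in the support of $X$. So *an admissible allocation with no cut at such a point is efficient if and only if it is cyclically comonotone*. We can now say exactly when the classical equivalence holds without a proviso.

**Theorem 4.3 (Exact characterization of efficiency)** *For $X\in L^\infty(P)$ the following conditions are equivalent.*

1) *For all beliefs $P_1,\dots,P_n\sim P$, an admissible allocation of $X$ is efficient if and only if it is cyclically comonotone.*
2) *The support of $X$ is well ordered, i.e. it contains no strictly decreasing sequence.*

*In particular, 1) holds if $X$ takes finitely many values.*

**Proof:** Theorems 3.2 b) and 4.2 give 2) ⇒ 1).

Conversely, let $x_1>x_2>\dots$ be nonzero points of the support. Choose $\delta_k>0$ such that the intervals $[x_k-2\delta_k,x_k+2\delta_k]$ are disjoint and avoid zero. Put $F_k=\{|X-x_k|<\delta_k\}$. The allocation $Y_i=X/n$ has no payment cycle, so it is cyclically comonotone for all beliefs.

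On $F_k$ let trader 1 pay $\delta_k/n$ to trader 2 if $k$ is odd, and let trader 2 pay this amount to trader 1 if $k$ is even. The new allocation is admissible. Choose $\kappa_k\in(0,1]$ with $\kappa_k\delta_kP(F_k)\le\delta_{k+1}P(F_{k+1})$. Up to normalization, let $p_i$ equal $\kappa_k$ on each $F_k$ where $i$ pays, and 1 elsewhere.

The trader who pays on $F_k$ receives at least the same expected amount on $F_{k+1}$. The positions of this trader on $F_{k+1}$, before and after payment, lie below those on $F_k$. Each such pair of payments is therefore weakly beneficial for every $u\in\mathcal U$. The remaining payment is a gift to trader 2 on $F_1$. Thus $Y$ is not efficient. □

**Remark 4.4** a) The improvement just constructed is a Ponzi scheme. Each payment is compensated in a worse state, and the chain never ends. It resembles the inefficiency of price-supported programs over an infinite horizon (Cass (1972)).

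b) Neither outer level of a priority rule can be dropped. Let $n=2$, $X\equiv1$ and $\lambda=\ell_1-\ell_2$. If $\lambda$ is essentially unbounded below, the efficient allocation $(1,0)$ forces $a_1(r)<a_2(s)$ for $0<r,s<1$.

Next let $\lambda$ have an atom at zero, with its support accumulating there from both sides. The rule $\theta_i(r)=(0,0,r)$ gives $Y_1=1,\frac12,0$ on $\{\lambda>0\}$, $\{\lambda=0\}$, $\{\lambda<0\}$. This allocation is efficient by Theorem 4.3. In any rule producing it, (2.3) forces $(a_1,b_1)$ and $(a_2,b_2)$ to have one constant value on $(0,1)$. Only the third level determines the shares on $\{\lambda=0\}$.

We finally return to risk measures. A functional $\varrho_i:L^\infty(P)\to\mathbb R$ is a *$P_i$-consistent risk measure* if $\varrho_i(Z+m)=\varrho_i(Z)-m$ and if $Z'\succeq_iZ$ implies $\varrho_i(Z')\le\varrho_i(Z)$. On a nonatomic space this includes all convex risk measures which are law invariant under $P_i$, and their minima (see Mao and Wang (2020)).

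**Theorem 4.5 (Optimal allocations)** *Let $\varrho_i$ be $P_i$-consistent risk measures with $P_i\sim P$. Let the submodular limits be bounded, as they are for admissible allocations of $X\in L^\infty(P)$, and let $C\subset[-M,M]^n$.*

*a) The minimum of $\sum_i\varrho_i(Y_i)$ over all allocations is attained by a priority allocation. So is the minimum over all allocations dominating a given one. Every Pareto optimal vector of risks is attained by a priority allocation.*

*b) Let $\varepsilon>0$ be rational with $M/\varepsilon\in\mathbb N$. The minimum over all allocations is attained up to $n(n-1)\varepsilon$ by a rule which is affine between consecutive points of $\varepsilon\mathbb Z\cap[-M,M]$. Its allocation is specified by $3n(2M/\varepsilon+1)$ real parameters, whatever the beliefs are.*

**Proof:** a) By Theorem 3.2 every allocation can be replaced by a dominating member of $\mathcal K$. This proves the last assertion and reduces both minimizations to closed subsets of the compact set $\mathcal K$. It remains to show that $\varrho_i$ is lower semicontinuous for convergence in $L^1(P_i)$.

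Let $Z^k\to Z$ in this sense, with $Z^k,Z\in L^\infty(P)$. Let $m=\operatorname{ess\,inf}Z$ and $\delta>0$, and put $\eta=\int_m^{m+\delta}P_i(Z\le t)\,dt>0$. For $t\le m+\delta$ we have $E_i(t-Z-\delta)^+=0$. For $t>m+\delta$ and $E_i|Z^k-Z|\le\eta$ we have

$$E_i(t-Z-\delta)^+\le E_i(t-Z)^+-\eta\le E_i(t-Z^k)^+.$$

The functions $-(t-\cdot)^+$ generate the increasing concave order. Hence $Z+\delta\succeq_iZ^k$ for all large $k$, and $\varrho_i(Z)-\delta\le\liminf\varrho_i(Z^k)$.

b) Interpolate an optimal rule linearly between the grid points, and leave it unchanged outside $[-M,M]$. The result is again a priority rule. By Proposition 2.4 a), each share changes by at most $(n-1)\varepsilon$. Each $\varrho_i$ is monotone and translation invariant, and hence 1-Lipschitz for the supremum norm. □

## References

Acciaio, B. and G. Svindland (2009). Optimal risk sharing with different reference probabilities. *Insurance: Mathematics and Economics 44*, 426–433.

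Beiglböck, M., M. Goldstern, G. Maresch, and W. Schachermayer (2009). Optimal and better transport plans. *Journal of Functional Analysis 256*, 1907–1927.

Blier-Wong, C. and J.-G. Lauzier (2026). Comonotonic improvement under feasibility constraints. Preprint, arXiv:2604.24546.

Boonen, T. J. and M. Ghossoub (2020). Bilateral risk sharing with heterogeneous beliefs and exposure constraints. *ASTIN Bulletin 50*, 293–323.

Borch, K. (1962). Equilibrium in a reinsurance market. *Econometrica 30*, 424–444.

Burgert, C. and L. Rüschendorf (2006). On the optimal risk allocation problem. *Statistics & Decisions 24*, 153–171.

Carlier, G., R.-A. Dana, and A. Galichon (2012). Pareto efficiency for the concave order and multivariate comonotonicity. *Journal of Economic Theory 147*, 207–229.

Cass, D. (1972). On capital overaccumulation in the aggregative, neoclassical model of economic growth: A complete characterization. *Journal of Economic Theory 4*, 200–223.

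Embrechts, P., H. Liu, T. Mao, and R. Wang (2020). Quantile-based risk sharing with heterogeneous beliefs. *Mathematical Programming 181*, 319–347.

Filipović, D. and G. Svindland (2008). Optimal capital and risk allocations for law- and cash-invariant convex functions. *Finance and Stochastics 12*, 423–439.

Fujishige, S. (2005). *Submodular Functions and Optimization* (2nd edn.). Elsevier.

Gerber, H. U. (1978). Pareto-optimal risk exchanges and related decision problems. *ASTIN Bulletin 10*, 25–33.

Heath, D. and H. Ku (2004). Pareto equilibria with coherent measures of risk. *Mathematical Finance 14*, 163–172.

Jouini, E., W. Schachermayer, and N. Touzi (2008). Optimal risk sharing for law invariant monetary utility functions. *Mathematical Finance 18*, 269–292.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Mathematica Academiae Scientiarum Hungaricae 18*, 217–229.

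Kubler, F., L. Selden, and X. Wei (2014). Asset demand based tests of expected utility maximization. *American Economic Review 104*, 3459–3480.

Landsberger, M. and I. Meilijson (1994). Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Annals of Operations Research 52*, 97–106.

Liebrich, F.-B. (2024). Risk sharing under heterogeneous beliefs without convexity. *Finance and Stochastics 28*, 999–1033.

Ludkovski, M. and L. Rüschendorf (2008). On comonotonicity of Pareto optimal risk sharing. *Statistics & Probability Letters 78*, 1181–1188.

Mao, T. and R. Wang (2020). Risk aversion in regulatory capital principles. *SIAM Journal on Financial Mathematics 11*, 169–200.

Peleg, B. and M. E. Yaari (1975). A price characterization of efficient random variables. *Econometrica 43*, 283–292.

Rockafellar, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics 17*, 497–510.

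Rüschendorf, L. (1996). On c-optimal random variables. *Statistics & Probability Letters 27*, 267–270.

Wilson, R. (1968). The theory of syndicates. *Econometrica 36*, 119–132.

Young, H. P. (1987). On dividing an amount according to individual claims or liabilities. *Mathematics of Operations Research 12*, 398–414.

Zilcha, I. and S. H. Chew (1990). Invariance of the efficient sets when the expected utility hypothesis is relaxed. *Journal of Economic Behavior and Organization 13*, 125–131.
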